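# An Adaptive Forward Algorithm for Dynamic Lot Sizing Models with Partially or Stochastically Ordered Costs

Claude

*Autonomous unpublished manuscript*

The dynamic lot size model with $n$ periods can be solved in $O(n\log n)$ time. Linear time suffices if setup costs are nondecreasing, or if there are no speculative motives for holding stock. We ask what remains of these two results when their hypotheses hold only for some pairs of periods, or only in distribution.

A single deterministic forward algorithm answers both questions. (a) Suppose that every pair of periods related by a partial order $P$, consistent with time, satisfies at least one of the two hypotheses. The algorithm, which is not told $P$, takes $O(n+\log e(P))$ time, where $e(P)$ is the number of linear extensions of $P$. For every $P$, this is optimal among algebraic computation trees. (b) The algorithm takes $O(n)$ time with probability at least $1-2^{-n}$ if the setup costs are independent and stochastically nondecreasing, or if the unit order costs are i.i.d., the remaining data being arbitrary but fixed.

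We also show that every fixed, strictly decreasing sequence of positive setup costs forces algebraic computation trees to take $\Omega(n\log n)$ steps in the worst case.

(DYNAMIC LOT SIZING; ADAPTIVE ALGORITHMS; PROBABILISTIC ANALYSIS; LOWER BOUNDS)

---

The model of Wagner and Whitin (1958) asks for the cheapest way to meet known demands in $n$ periods. An order in period $j$ incurs a setup cost $K_j$ and a cost per unit, and stock is charged linear holding costs. Federgruen and Tzur (1991), Wagelmans et al. (1992) and Aggarwal and Park (1993) solved the model in $O(n\log n)$ time. Let $C_j$ be the unit order cost in period $j$, less the cost of carrying a unit from period 1 to period $j$. Linear time is known to suffice under either of two conditions:

(I) $C_i\ge C_j$ for all $i<j$, that is, there are no speculative motives;

(II) $K_i\le K_j$ for all $i<j$, a case discovered by Federgruen and Tzur.

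Each condition imposes an inequality on every pair of periods. Seasonal patterns, occasional discounts and random noise all violate such requirements, while leaving much of the order intact. We determine how much of the gain in running time survives.

Call a pair $i<j$ a *reversal* if it violates both inequalities, so that $K_i>K_j$ and $C_i<C_j$. We describe a forward algorithm that always runs in $O(n\log n)$ time and $O(n)$ space, and that has the following properties.

(a) Let $P$ be any partial order on the periods that is consistent with time. If no pair related by $P$ is a reversal, the algorithm takes $O(n+\log e(P))$ time. No algebraic computation tree does better in the worst case, beyond a constant factor. This remains true if the tree is designed for $P$, need only return the optimal cost, and may assume both inequalities for every related pair. Conditions (I) and (II) belong to the extreme case $e(P)=1$, and the general model is the case $e(P)=n!$.

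(b) Either condition may be replaced by its analogue for independent random costs under the usual stochastic order. The time is then linear except with exponentially small probability. For an arbitrary joint distribution of the data, the expected time is $O(n+\Delta)$, where $\Delta$ is a relative entropy measuring the departure from these stochastic conditions. Federgruen and Tzur (Proposition 1) obtain linear time from bounds on the parameters, which keep their list of candidate periods short. We need no such bounds.

The direction of (II) is essential. Every fixed sequence $K_1>\dots>K_n>0$ has worst-case complexity $\Theta(n\log n)$ in the algebraic model. This includes a constant setup cost discounted at any positive rate.

The algorithm maintains the Minimal Optimal Predecessors list of Federgruen and Tzur. It rests on the observation that a new period has two positions in this list, one determined by its unit cost and one by its setup cost. *It suffices to find any point between the two.* We design a search that is fast whenever these intervals are met by a few pointers moving in one direction through the list. The pointers appear only in the analysis. They are supplied by the chains of $P$ in case (a), and by the quantiles of the cost distributions in case (b).

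Notation is set out in §1, and the algorithm in §2. Partially ordered costs are treated in §3 and random costs in §4. The lower bounds are in §5. In §6 we discuss related work and the origins of our tools.

## 1. Notation and Preliminaries

For $j=1,\dots,n$, with $n\ge2$, let

- $d_j\ge0$ be the demand in period $j$;
- $K_j\ge0$ be the setup cost;
- $c_j$ be the unit order cost;
- $h_j\ge0$ be the cost of holding a unit at the end of the period.

Initial and final inventories are zero. Put $D(j)=\sum_{i\le j}d_i$, $H(j)=\sum_{i\le j}h_i$ and $C_j=c_j-H(j-1)$. Arithmetic operations and comparisons take unit time. Logarithms are to base 2.

Let $F(t)$ be the minimum cost for the first $t$ periods. Eliminating the inventory variables gives
$$F(t)=f(t)+\sum_{j\le t}d_jH(j-1),$$
where $f(t)$ is the minimum cost with unit costs $C_j$ and no holding costs. Define the lines
$$L_i(x)=f(i-1)+K_i+C_i\,(x-D(i-1)).$$
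Some optimal plan orders only when inventory is zero (Wagner and Whitin 1958). Hence $f(0)=0$ and
$$f(t)=f(t-1)\ \text{ if }d_t=0,\qquad f(t)=\min_{i\le t}L_i(D(t))\ \text{ if }d_t>0.\tag{1}$$

The list $\Omega_j$ consists of the periods whose lines form the lower envelope of $L_1,\dots,L_j$ on $[D(j),\infty)$. A line counts only if it is minimal on an interval of positive length, and of identical lines we keep the earliest. The list is arranged by decreasing slope $C_i$. Consecutive lines cross to the right of $D(j)$, and the first line is minimal at $D(j)$. Also $\Omega_0=\emptyset$ and $\Omega_j\subseteq\Omega_{j-1}\cup\{j\}$.

We use the following fact from Federgruen and Tzur (1991, §2). Given the place of $C_j$ among the slopes in $\Omega_{j-1}$, the changes leading to $\Omega_j$ can be identified in time
$$O(1+|\Omega_{j-1}\setminus\Omega_j|).\tag{2}$$
One compares $L_j$ with its two neighbors, drops neighbors while the crossing points are out of order, and drops lines from the top that have been overtaken by $D(j)$. The bounds (2) sum to $O(n)$, so only the search for the place is expensive.

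For $i\le j$, define the *excess* of period $i$ at the start of period $j$ by
$$g_j(i)=L_i(D(j-1))-f(j-1).$$
In particular $g_j(j)=K_j$.

**LEMMA 1.** *(a) Excesses are nonnegative, and $g_j$ is strictly increasing along $\Omega_{j-1}$.*

*(b) If $i\in\Omega_j$, then $g_{j+1}(i)\le g_j(i)$.*

PROOF. (a) For $i<j$, the value $L_i(D(j-1))$ is at least the cost of a feasible plan for $j-1$ periods. For $i=j$ use $K_j\ge0$. Consecutive lines of $\Omega_{j-1}$ cross to the right of $D(j-1)$, so at $D(j-1)$ the one with the larger slope is lower.

(b) We have $g_{j+1}(i)-g_j(i)=C_id_j-[f(j)-f(j-1)]$, which is zero if $d_j=0$. Otherwise let $l$ be the first element of $\Omega_j$. Then $f(j)-f(j-1)=g_j(l)+C_ld_j\ge C_id_j$. □

## 2. The General Algorithm

Iteration $j$ turns $\Omega_{j-1}$ into $\Omega_j$. The periods of the list occupy a doubly linked sequence of *slots*, and we write $y<y'$ if slot $y$ precedes slot $y'$. Let $s_j(y)$ and $g_j(y)$ be the slope and excess of the period in slot $y$ at the start of iteration $j$. There is a dummy top slot with $(s,g)=(+\infty,-\infty)$ and a dummy bottom slot with $(s,g)=(-\infty,+\infty)$. Along the list, $s_j$ decreases and $g_j$ increases.

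For real $\gamma$ and $\kappa$ let
$$p_j(\gamma)=\text{the last slot with }s_j(y)>\gamma,\qquad q_j(\kappa)=\text{the last slot with }g_j(y)\le\kappa.$$
The *target interval* $I_j$ consists of the slots between $p_j(C_j)$ and $q_j(K_j)$, both included, whichever of the two comes first.

**LEMMA 2.** *(a) It takes constant time to decide whether a given slot precedes, belongs to or follows $I_j$.*

*(b) Given any slot $x\in I_j$, the changes leading to $\Omega_j$ can be identified in time (2).*

*(c) If $j\in\Omega_j$, then $q_j(K_j)\le p_j(C_j)$.*

PROOF. Write $p=p_j(C_j)$ and $q=q_j(K_j)$. By inspecting a slot and its successor we learn whether it precedes, equals or follows $p$, and likewise for $q$. This proves (a). For a slot $x\in I_j$, these comparisons also reveal whether $p<q$.

If $p<q$, slot $q$ holds an earlier period with slope at most $C_j$ and excess at most $K_j$. Its line is nowhere above $L_j$ on $[D(j-1),\infty)$. Thus $j\notin\Omega_j$, which proves (c), and only deletions at the top are needed.

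If $q\le p$, walk from $x$ to $p$. Each slot $y$ with $x<y\le p$ has slope above $C_j$ and excess above $K_j$, so its period is not in $\Omega_j$. The place of $C_j$ is therefore reached within time (2). □

### Maintaining the List

Every slot has an integer *height*. The dummies count as infinitely high. The slots of height at least $\ell$ form *level* $\ell$, and each level is doubly linked. We maintain the following invariant:

$$\text{at most two slots of height }\ell\text{ lie between consecutive slots of level }\ell+1.\tag{3}$$

Two procedures change the list.

(i) INSERT puts period $j$ in a new slot of height 0, immediately after $p_j(C_j)$. Whenever three slots of height $\ell$ lie between consecutive slots of level $\ell+1$, the middle one is promoted to height $\ell+1$.

(ii) DELETE drops the period in a slot $y$, whose predecessor is $y'$. If $y$ is higher than $y'$, the period in $y'$ is moved into $y$ and slot $y'$ is removed. Otherwise slot $y$ is removed.

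If $j\in\Omega_j$, we insert $j$ before making the deletions of iteration $j$.

**LEMMA 3.** *(a) The procedures preserve (3). At most $n/2^\ell$ slots ever reach height $\ell$, and the procedures take $O(n)$ time in all.*

*(b) If slot $y$ is present at the start of iterations $j$ and $j+1$, then $s_{j+1}(y)\ge s_j(y)$ and $g_{j+1}(y)\le g_j(y)$.*

PROOF. (a) Call the slots of height $\ell$ between two consecutive slots of level $\ell+1$ an $\ell$-run. A removed slot is adjacent to a slot that is at least as high. Its removal shortens one run at its own height. At each lower height, it joins a run to an empty run. So DELETE preserves (3), as INSERT does by construction.

Let $\Phi_\ell$ be the sum of $\max(0,\text{length}-1)$ over the $\ell$-runs. The arrival of a slot at height $\ell$ raises $\Phi_\ell$ by at most 1. A promotion from height $\ell$ lowers it by 2, and nothing else raises it. Hence at most half as many slots reach height $\ell+1$ as reach height $\ell$.

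A promotion takes constant time, and the removal of a slot of height $\ell$ takes $O(\ell+1)$. The total is $O(\sum_\ell n/2^\ell)=O(n)$.

(b) The dummies never change. Suppose that $y$ holds period $i$ before the iteration and period $i'$ after it. Then $i'$ equals or precedes $i$ in the list as it stands before the deletions, so $C_{i'}\ge C_i$.

If $i'\ne j$, Lemma 1(a) gives $g_j(i')\le g_j(i)$. If $i'=j$, Lemma 2(c) gives $y>p_j(C_j)\ge q_j(K_j)$, so $g_j(i')=K_j<g_j(i)$. In both cases $g_{j+1}(i')\le g_j(i')$ by Lemma 1(b). □

### Finding a Target Slot

Let $\ell_k=8^k$ and $B_k=2^{\ell_k}$, and let $k^*$ be the least $k$ with $B_k>n$. Only levels up to $\ell_{k^*}\le8\log n$ are stored.

For each $k=0,\dots,k^*$ we keep a set $S_k$ of slots of level $\ell_k$. It is stored in list order in an AVL tree. To *reset* $S_k$ is to replace it by the two dummies. Recall that an AVL tree has logarithmic depth, and that an insertion attaches one leaf and makes at most two single rotations.

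**Algorithm**

*Step 0.* Start with the two dummies, set $f(0)=0$, and reset every $S_k$. Then perform Steps 1–4 for $j=1,\dots,n$.

*Step 1 (Search).* Run the following stage for $k=0,1,\dots$, stopping as soon as a slot $x_j\in I_j$ is found.

- (a) Descend the tree $S_k$ from its root. Go right at slots that precede $I_j$ and left at slots that follow it. Stop if a slot of $I_j$ is met.
- (b) Otherwise $I_j$ lies strictly between two consecutive members $u<v$ of $S_k$. If $u$ and $v$ are not consecutive in level $\ell_k$, the stage fails. If they are, then for $\ell=\ell_k-1,\dots,0$ inspect the slots of height $\ell$ between them. Stop if one belongs to $I_j$. If none does, replace $u,v$ by the consecutive slots of level $\ell$ that enclose $I_j$.

*Step 2 (Record).* For every stage $k$ that failed, add to $S_k$ the last slot $\le x_j$ and the first slot $\ge x_j$ of level $\ell_k$, unless already present.

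*Step 3 (Update).* Form $\Omega_j$ by Lemma 2(b), INSERT and DELETE. Compute $f(j)$ by (1) from the first element of the list. If $d_j>0$, record that element as an optimal last order period.

*Step 4 (Reset).* Reset $S_k$ if $B_k$ divides $j$. Also reset it if Step 3 promoted a slot to a height $\ge\ell_k$ or removed a slot of such a height.

### Complexity of the Algorithm

Since $I_j$ is nonempty, a descent through the levels in Step 1(b) always succeeds. By Lemma 3(a), level $\ell_{k^*}$ contains only the dummies, so stage $k^*$ never fails.

Step 4 ensures that $|S_k|\le2B_k+2$. Together with (3), this shows that stage $k$ takes $O(\ell_k)$ time. Each slot needed in Step 2 is either $x_j$ or one of the slots $u,v$ met in the descent. Thus Steps 1 and 2 take $O(\ell_k)$ time if the search ends at stage $k$.

By Lemma 3(a), the number of resets of $S_k$ in Step 4 is at most
$$n/B_k+2n/B_k+n/B_k=4n/B_k.\tag{4}$$
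Whenever $S_{k+1}$ is reset, so is $S_k$. Step 4 can therefore stop at the first set that needs no reset. The cost of discarding a tree is charged to its insertions.

Let $N_k$ be the number of iterations whose search ends at stage $k$. The total running time is
$$T=O\Big(n+\sum_k\ell_kN_k\Big).\tag{5}$$
In particular, the Algorithm solves every instance in $O(n\log n)$ time and $O(n)$ space.

To obtain a sharper bound we make the moving pointers precise. A *track* is a sequence $z_1,\dots,z_n$, where $z_j$ is a slot present at the start of iteration $j$, such that
$$y\le z_j\ \Longrightarrow\ y\le z_{j+1}$$
for every slot $y$ present at the start of both iterations. The track *meets* period $j$ if $z_j\in I_j$.

**THEOREM 1 (Main theorem).** *Fix an instance and any finite or infinite sequence of tracks, numbered $1,2,\dots$. Let $r_j$ be the number of the first track that meets period $j$, with $r_j=\infty$ if there is none. Then, with an absolute implied constant,*
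$$T=O\Big(n+\sum_{j=1}^n\log r_j\Big).$$

PROOF. See the Appendix.

The tracks may be chosen with knowledge of the whole instance. We use three kinds.

**LEMMA 4.** *(a) If $\kappa_1\le\dots\le\kappa_n$, then $z_j=q_j(\kappa_j)$ is a track.*

*(b) If $\gamma_1\ge\dots\ge\gamma_n$, then $z_j=p_j(\gamma_j)$ is a track.*

*(c) If a set $A$ of periods contains no reversal, then some track meets every period of $A$.*

PROOF. Parts (a) and (b) follow at once from Lemma 3(b). For (c), put
$$z_j=\max_{i\in A,\ i\le j}\ \min\{p_j(C_i),\,q_j(K_i)\},$$
an empty maximum being the top slot. A slot $y$ other than the top satisfies $y\le z_j$ exactly when $s_j(y)>C_i$ and $g_j(y)\le K_i$ for some $i\in A$ with $i\le j$. By Lemma 3(b) this property persists, so $z$ is a track.

Let $j\in A$. The term $i=j$ shows that $z_j$ does not precede $I_j$. For each $i\le j$ in $A$ we have $C_i\ge C_j$ or $K_i\le K_j$. Hence $p_j(C_i)\le p_j(C_j)$ or $q_j(K_i)\le q_j(K_j)$, and $z_j$ does not follow $I_j$. □

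## 3. Partially Ordered Costs

Let $P$ be a partial order $\prec$ on $\{1,\dots,n\}$ that is *consistent with time*, meaning that $i\prec j$ implies $i<j$. Partition $P$ into chains by repeatedly removing a longest chain. Let $\rho_j$ be the number of the chain that contains $j$.

The next lemma is a crude form of known estimates for $e(P)$; see Kahn and Kim (1995) and Cardinal et al. (2013). We prove it because its intervals are needed in §5.

**LEMMA 5.** *There are intervals $[\alpha_j,\beta_j]\subseteq[0,1]$, with $\beta_i\le\alpha_j$ whenever $i\prec j$, such that $V=n!\prod_j(\beta_j-\alpha_j)$ satisfies*
$$\tfrac12\sum_j\log\rho_j-4n\ \le\ \log V\ \le\ \log e(P)\ \le\ 2\sum_j\log\rho_j+n.\tag{6}$$

PROOF. Let $n_r$ be the length of the $r$th chain. The lengths are nonincreasing, so $n_r\le n/r$. Any chain $A$ has at most $n_r$ elements with $\rho_j\ge r$. Therefore
$$\sum_{j\in A}\sqrt{\rho_j}\le\sum_r\big(\sqrt r-\sqrt{r-1}\big)\frac nr\le n\sum_r r^{-3/2}<3n.$$
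Give period $j$ the weight $\sqrt{\rho_j}/(3n)$, so that every chain weighs at most 1. Let $\alpha_j$ be the largest weight of a chain of strict predecessors of $j$, and let $\beta_j$ be $\alpha_j$ plus the weight of $j$. These intervals are ordered as required. The first inequality in (6) follows from $n!\ge(n/e)^n$.

The box $\prod_j[\alpha_j,\beta_j]$ lies in the set $\{u\in[0,1]^n: u_i\le u_j\text{ for }i\prec j\}$, whose volume is $e(P)/n!$. This gives the second inequality.

A linear extension is determined by the chain that occupies each position, so $e(P)\le n!/\prod_r n_r!$. Since $\sum_r1/(2r^2)<1$, the multinomial theorem bounds this quotient by $\prod_r(2r^2)^{n_r}$. This gives the third. □

**THEOREM 2.** *Let $P$ be consistent with time. On every instance in which no pair $i\prec j$ is a reversal, the Algorithm takes $O(n+\log e(P))$ time.*

PROOF. Lemma 4(c) provides a track for each chain of the partition. For these tracks $r_j\le\rho_j$. Apply Theorem 1 and (6). □

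**COROLLARY 1.** *(a) Suppose that there are no $w+1$ periods $i_0<\dots<i_w$ along which $K$ strictly decreases and $C$ strictly increases. Then $T=O(n\log 2w)$.*

*(b) If some set of $m$ periods contains a member of every reversal, then $T=O(n+m\log(m+1))$.*

PROOF. (a) Label each period with the length of the longest such sequence that ends there. The labels are at most $w$, and two periods with the same label do not form a reversal. Use one track for each label.

(b) Use the first track for the periods outside the set, and one further track for each period in it. □

Part (a) applies, for example, when the setup costs take at most $w$ values, whatever the other data. By part (b), conditions (I) and (II) each tolerate $O(n/\log n)$ arbitrary periods without loss of linearity.

## 4. Stochastically Ordered Costs

Now let the data have an arbitrary joint distribution. The *past* of period $j$ consists of all data of periods $1,\dots,j-1$. Let

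- $\mu_j$ be the conditional law of $K_j$, given the past and $C_j$;
- $\mu'_j$ be the conditional law of $C_j$, given the past and $K_j$.

We compare these with *reference laws* $\nu_j$ and $\nu_j'$ on the real line. Each may depend measurably on the past of period $j$. We require that, almost surely,
$$\nu_1\le_{st}\dots\le_{st}\nu_n,\qquad \nu'_1\ge_{st}\dots\ge_{st}\nu'_n.\tag{7}$$
Here $\le_{st}$ is the usual stochastic order, that is, the pointwise order of quantile functions. Write $\mathrm{KL}$ for relative entropy in bits.

**THEOREM 3.** *Let the reference laws satisfy (7).*

*(a) The expected running time of the Algorithm satisfies*
$$\mathbb E\,T=O\Big(n+\sum_{j=1}^n\min\big\{\mathbb E\,\mathrm{KL}(\mu_j\|\nu_j),\ \mathbb E\,\mathrm{KL}(\mu'_j\|\nu'_j)\big\}\Big).$$

*(b) Suppose that for each $j$, either $\mu_j=\nu_j$ almost surely or $\mu'_j=\nu'_j$ almost surely. Then $\Pr\{T>b(n+s)\}\le2^{-s}$ for all $s\ge0$, where $b$ is an absolute constant.*

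PROOF. Let $Q_j$ and $Q_j'$ be the quantile functions of $\nu_j$ and $\nu_j'$. For each $u\in(0,1)$, Lemma 4 and (7) show that $q_j(Q_j(u))$ and $p_j(Q_j'(u))$ are tracks.

Let $u$ run through $\frac12,\frac14,\frac34,\frac18,\dots$, so that the first $2^m-1$ values are the multiples of $2^{-m}$ in $(0,1)$. This gives two families of tracks. Let $\tau_j$ and $\tau_j'$ be the numbers of the first track in each family that meets $j$. Interleaving the families gives $r_j\le2\min(\tau_j,\tau_j')$.

Fix the past and $C_j$. This fixes the list, the function $Q_j$ and the slot $p=p_j(C_j)$, so $\tau_j$ is a function of $K_j$ alone. We claim that
$$\int\sqrt{\tau_j}\;d\nu_j\le10.\tag{8}$$

Draw $K_j$ from $\nu_j$ as $Q_j(U)$, with $U$ uniform on $(0,1)$. The map $\varphi(u)=q_j(Q_j(u))$ is monotone. So there is a point $u^*\in[0,1]$, not depending on $U$, such that $\varphi\le p$ on one side of $u^*$ and $\varphi\ge p$ on the other. If $u$ lies strictly between $U$ and $u^*$, then $\varphi(u)$ lies between $\varphi(U)$ and $p$, that is, in $I_j$.

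When $|U-u^*|>2^{-m}$, some multiple of $2^{-m}$ is such a point $u$. Hence $\Pr\{\tau_j\ge2^m\}\le2^{1-m}$. The integral in (8) is thus at most $\sum_{m\ge0}2^{(m+1)/2}\,2^{1-m}<10$.

If we fix the past and $K_j$ instead, the same argument applies to the monotone map $u\mapsto p_j(Q_j'(u))$ and the slot $q_j(K_j)$. It gives $\int\sqrt{\tau_j'}\,d\nu_j'\le10$.

For (a), we use the Donsker–Varadhan inequality
$$\int\psi\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int2^\psi\,d\nu,$$
valid for measurable $\psi\ge0$. Taking $\psi=\frac12\log\tau_j$ and averaging over the conditioning, we obtain
$$\mathbb E\log\tau_j\le2\,\mathbb E\,\mathrm{KL}(\mu_j\|\nu_j)+2\log10.$$
The analogous bound holds for $\tau_j'$. Now apply Theorem 1.

For (b), the two integral bounds give $\mathbb E[\sqrt{r_j}\mid\text{past}]\le10\sqrt2<16$. The past determines $r_1,\dots,r_{j-1}$, so $\mathbb E\prod_j\sqrt{r_j}\le16^n$. By Markov's inequality, $\sum_j\log r_j>8n+2s$ has probability at most $2^{-s}$. Apply Theorem 1 again. □

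**COROLLARY 2.** *In each case below, let the data not described as random be arbitrary and fixed.*

*(a) If the $K_j$ are independent and stochastically nondecreasing, then $T=O(n)$ with probability at least $1-2^{-n}$.*

*(b) The same holds if the $C_j$ are independent and stochastically nonincreasing, and in particular if the $c_j$ are i.i.d.*

*(c) If the $K_j$ are independent and have densities on $[0,1]$ bounded by $\phi$, then $\mathbb E\,T=O(n\log2\phi)$.*

*(d) If the $K_j$ form a stationary Markov chain, and $M$ is the mutual information of $K_1$ and $K_2$, then $\mathbb E\,T=O(n(1+M))$.*

PROOF. In (a) and (b), take the true laws as reference laws. For i.i.d. $c_j$, the $C_j$ are stochastically nonincreasing because $h_j\ge0$. In (c), take $\nu_j$ uniform on $[0,1]$, so that $\mathrm{KL}(\mu_j\|\nu_j)\le\log\phi$. In (d), take $\nu_j$ to be the stationary law. In each case the unused sequence of reference laws may be constant. □

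The Algorithm is given none of these distributions.

## 5. Lower Bounds

An algebraic computation tree uses real constants, the four arithmetic operations, square roots and sign tests. It does not use rounding or the digits of its input. We rely on the following theorem of Ben-Or (1983). If such a tree decides membership in a set $Z\subseteq\mathbb R^N$ with $M$ connected components, its depth is at least $b_1\log M-b_2N$, for absolute constants $b_1,b_2>0$.

Both constructions below have $h_j=0$, so that $c_j=C_j$ and $F=f$. They use negative unit costs for convenience. Adding a common constant to all $c_j$ makes them positive and shifts the cost of every plan equally.

**THEOREM 4.** *Let $P$ be consistent with time. Suppose that an algebraic computation tree returns $F(n)$ on every instance that satisfies both $K_i\le K_j$ and $C_i\ge C_j$ for all $i\prec j$. Then its depth is $\Omega(n+\log e(P))$, with an absolute implied constant.*

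PROOF. When $K_j=0$, $c_j=1$ and $h_j=0$ for all $j$, the tree computes $\sum_jd_j$. This requires depth at least $n-1$. It therefore suffices to prove a bound $\Omega(\log e(P))-O(n)$, and we may assume $n\ge4$.

*The instances.* Divide the periods into the blocks
$$A_s=\{j:\ 2^s\le n+1-j<2^{s+1}\},\qquad 0\le s\le\lfloor\log n\rfloor.$$
Fix a parity. For each $s\ge1$ of this parity, form the *group* $A_s\cup A_{s-1}$. It consists of the *test periods* $A_s$, followed by the $m=2^{s-1}\le n/2$ *relay periods* $A_{s-1}$. Number the groups $a=1,2,\dots$ in order of time.

In each group, the last test period has demand 1 and the other test periods have demand 0. The relay periods have demand 1, except that the last has demand $4n-m$. The group thus has total demand $4n$, of which $t$ units precede its $t$th relay period.

Using the intervals of Lemma 5, give each test period $j$ a real parameter
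$$\theta_j\in\big[\tfrac12+\lfloor m\alpha_j\rfloor,\ \tfrac12+\lfloor m\beta_j\rfloor\big]\subseteq\big[\tfrac12,\ m+\tfrac12\big].\tag{9}$$
Let $\Lambda$ be a sufficiently large number depending only on $n$. The costs in group $a$ are as follows.

| Period | Setup cost | Unit cost |
|---|---|---|
| test period $j$ | $\Lambda+an^2+\theta_j^2$ | $-2\theta_j-4a\Lambda$ |
| $t$th relay period | $\Lambda+(a+1)n^2$ | $-\dfrac{3\Lambda-t^2}{4n-t}-4a\Lambda$ |

Periods before the first group have zero demand and zero costs. If period $n$ is in no group, it has zero demand and the costs of period $n-1$.

For test periods $i\prec j$ of the same group, (9) gives $\theta_i\le\theta_j$, so $K_i\le K_j$ and $C_i\ge C_j$. If $i<j$ are not test periods of the same group, both inequalities hold by construction for large $\Lambda$, since all parameters lie in $[0,n]$. The tree is therefore correct on these instances.

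*The optimal cost.* For large $\Lambda$, every setup cost is at most $2\Lambda$. Every unit cost in a group is at least $3\Lambda$ below every unit cost before that group. Take an optimal plan that orders only at zero inventory. Its quantities are integers. If it carried stock into a group, ordering that stock in the group's first period would be cheaper. So the groups can be optimized separately.

Consider one group and disregard the term $-4a\Lambda$, which contributes a constant. In the following estimates we omit quantities bounded in terms of $n$ alone.

Every plan orders in some test period, and each order costs $\Lambda$ in setup. The last relay order, if there is one, has variable cost $-3\Lambda$. Earlier relay orders cover fewer than $n/2$ units, at a saving of at most $3\Lambda/(3.5n)$ per unit, and so save less than $\Lambda/2$ together. Hence:

- a plan with no relay order costs at least $\Lambda$;
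- a plan with three or more orders costs at least $-\Lambda/2$;
- a plan with one test order and one relay order costs $-\Lambda$.

For large $\Lambda$ an optimal plan is of the last kind. The exact cost of using test period $j$ and the $t$th relay period is a constant plus $\theta_j^2-2\theta_jt+t^2$. Consequently
$$F(n)=F_0+\sum_{\text{groups}}\ \min_{j,t}\,(\theta_j-t)^2,\tag{10}$$
where $F_0$ does not depend on $\theta$.

*Counting.* Each minimum in (10) is at most $\frac14$. Equality holds exactly when every parameter of the group lies in $\mathbb Z+\frac12$. Let $Z$ be the set of points of the box (9) with all coordinates in $\mathbb Z+\frac12$. Membership in $Z$ can be decided by checking (9), building the instance, running the tree, and comparing $F(n)$ with a constant. This adds $O(n)$ steps.

The set $Z$ is finite, so it has $|Z|$ components. The number of values taken by its coordinate $\theta_j$ is
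$$\lfloor m\beta_j\rfloor-\lfloor m\alpha_j\rfloor+1\ \ge\ m(\beta_j-\alpha_j)\ \ge\ \tfrac14(n+1-j)(\beta_j-\alpha_j).$$
Every period $j<n$ is a test period for exactly one parity. The two values of $|Z|$ therefore have product at least $V/4^n$. By (6), $\log V\ge\frac14\log e(P)-5n$. Thus $\log|Z|\ge\frac18\log e(P)-O(n)$ for one of the parities, and Ben-Or's theorem completes the proof. □

Theorems 2 and 4 match for every $P$. They also show that Corollary 1(a) is tight for $1\le w\le n$. Indeed, let $P$ consist of $w$ unrelated chains of nearly equal length. Then $\log e(P)\ge n\log w-O(n)$, and any $w+1$ periods include two from the same chain.

We now reverse the inequalities in (II).

**THEOREM 5.** *Fix any numbers $K_1>\dots>K_n>0$. An algebraic computation tree that returns $F(n)$ for these setup costs, and for all values of the other data, has depth $\Omega(n\log n)$. The implied constant is absolute.*

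PROOF. Assume $n\ge3$ and put $m=\lfloor(n-1)/2\rfloor$. If $n$ is even, give period $n$ zero demand and zero unit cost. Periods $j=2,\dots,m+1$ are test periods, with parameters $\theta_j\in[\frac12,m+\frac12]$. Period $m+1+t$ is the $t$th relay period, for $t=1,\dots,m$.

For a small constant $\varepsilon>0$, set $c_1=1$ and $D(2m+1)=2K_1+1$, and put
$$c_j=-2\varepsilon\theta_j,\qquad D(j-1)=\frac{K_1-K_j+4\varepsilon\theta_jK_1+\varepsilon^2\theta_j^2}{1+2\varepsilon\theta_j},$$
$$c_{m+1+t}=\frac{\varepsilon^2t^2-1-K_{m+1+t}}{1-\varepsilon t},\qquad D(m+t)=2K_1+\varepsilon t.$$
As $\varepsilon\to0$, $D(j-1)$ tends to $K_1-K_j$, uniformly in $\theta$. Since the setup costs strictly decrease, all demands up to period $2m+1$ are positive for small $\varepsilon$. In particular every plan orders in period 1.

By direct substitution, ordering in period 1, test period $j$ and the $t$th relay period costs
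$$2K_1-1+\varepsilon^2(\theta_j-t)^2.\tag{11}$$

Now take any plan that orders only at zero inventory, and let $\varepsilon\to0$. Its cost converges uniformly in $\theta$, and the limit is the sum of two parts.

- The first $2K_1$ units, with the setups before the relay periods, cost $2K_1$ if there is exactly one test order. Otherwise they cost at least $2K_1+K_n$.
- The last unit, with the relay setups, costs $-1$ if there is exactly one relay order. Otherwise it costs at least $-1+\min(1,K_n)$.

So for small $\varepsilon$, depending only on $n$ and the $K_j$, the value $F(n)$ is the minimum of (11) over $j$ and $t$. It equals $2K_1-1+\varepsilon^2/4$ at exactly $(m+1)^m$ parameter vectors, namely those with all $\theta_j\in\mathbb Z+\frac12$. As in the proof of Theorem 4, Ben-Or's theorem gives depth $\Omega(m\log m)-O(n)$. □

By Corollary 2(b), these same setup costs permit linear time, with high probability, when the unit order costs are i.i.d.

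## 6. Related Work

The list $\Omega_j$ and its local update are due to Federgruen and Tzur (1991). See also van Hoesel et al. (1994) for the geometric view. The exclusion of period $j$ in our Lemma 2 is a version of Federgruen and Tzur's Lemma 3, with the current excess of the earlier period in place of its setup cost. We know of no earlier bounds for lot sizing of the kind in Theorems 2–5.

The quantity $\log e(P)$ is familiar from sorting under partial information. See Fredman (1976), Kahn and Kim (1995), Cardinal et al. (2013), Haeupler et al. (2024) and Rutschmann (2026). In that problem the order is supplied to the algorithm and a sorted sequence is returned. Here the order is unknown, the costs are never fully sorted, and the lower bound concerns a single number. The use of greedy chains in Lemma 5 follows Cardinal et al. The passage from weights to intervals is the transfer map of Stanley (1986).

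Search trees of doubly exponential sizes, which remember recently visited neighborhoods, come from the unified structure of Iacono (2001) and Bădoiu et al. (2007). Our levels form a deterministic skip list (Munro et al. 1992), with deletions that require no rebalancing, in the spirit of Sen and Tarjan (2014). Theorem 1 differs from the usual bounds for these structures in that a search may stop anywhere in an interval. It is charged to the best track through that interval, whose position it need never find.

Eppstein et al. (2025) and van der Hoog et al. (2025) study convex hulls and Pareto fronts of partly sorted point sets that are given in advance. Bentley et al. (1993) use early dominance tests to compute maxima of random points in linear expected time. In lot sizing, by contrast, the intercept of each line depends on the preceding optimal values, so the lines are neither given in advance nor independent.

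Our results concern asymptotic running time. We have not optimized the constants or tested the Algorithm numerically.

## Appendix. Proof of Theorem 1

We may assume that every $r_j$ is finite. By (5), it suffices to bound $W=\sum_{k\ge1}\ell_kN_k$.

Fix $k<k^*$, so that $B_k\le n$, and put $R=B_k^{1/3}$. Call a slot *tall* if its height is at least $\ell_k$. Call a track *leading* if its number is at most $R$.

Divide the iterations into *epochs*. An epoch ends with iteration $j$ if $S_k$ is reset in that iteration. It also ends if some tall slot $y$ and some leading track $z$ satisfy $y>z_j$ and $y\le z_{j+1}$.

By the definition of a track, the second event occurs at most once for each pair $(y,z)$. At most $n/B_k$ slots ever become tall. With (4), the number of epochs is therefore at most
$$1+(4+R)\,n/B_k\ \le\ 6Rn/B_k.\tag{12}$$

Throughout the searches of one epoch:

- the tall slots and their heights do not change;
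- for each leading track $z$, the set of tall slots $y\le z_j$ does not change;
- the sets $S_k$ and $S_{k+1}$ only grow.

We count the iterations $j$ of the epoch that have $r_j\le R$ and end at stage $k+1$. If the slot $x_j$ found by such an iteration is tall, Step 2 adds it to $S_k$. Any later search of the epoch whose target interval contains that slot ends by stage $k$. *Thus no tall slot is found by two of the iterations being counted.* There are three cases.

*Case I: $x_j$ is found in Step 1(a).* Then $x_j$ is tall. Define the *path* of a leading track $z$ in the tree $S_{k+1}$ by starting at the root, going right at a node $y$ if $y\le z_j$ and left otherwise, and continuing until an empty subtree is reached. Within the epoch, this path changes only when the tree changes.

Let $z$ be track $r_j$. Every node that the search visits before $x_j$ lies outside $I_j$, and $z_j\in I_j$. The search therefore follows the path of $z$, and $x_j$ lies on that path.

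Let $X$ be the set of nodes that lie on the path of some leading track at some time in the epoch. The initial paths contribute $O(R\ell_{k+1})$ nodes. Attaching a leaf adds at most that leaf to $X$. A rotation that lifts a node $v$ above its parent adds at most $v$, because no path gains any other node. Hence each insertion into $S_{k+1}$ adds at most three nodes to $X$, regardless of the number of tracks.

The number of iterations in Case I is at most $|X|$. This is $O(R\ell_{k+1})$ plus three times the number of insertions into $S_{k+1}$ during the epoch.

*Case II: $x_j$ is found in Step 1(b) and is tall.* Let $\ell$ be its height, so that $\ell_k\le\ell<\ell_{k+1}$. The slot $x_j$ lies between two consecutive slots of level $\ell+1$ that enclose $I_j$. They also enclose the current position of track $r_j$. These two slots are tall, so within the epoch they are determined by the track and by $\ell$.

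By (3), each track and each $\ell$ allow at most two choices of $x_j$. Case II therefore occurs at most $2R\ell_{k+1}$ times.

*Case III: $x_j$ is found in Step 1(b) and is not tall.* The descent has passed level $\ell_k$, so $I_j$ lies strictly between two consecutive tall slots $u<v$. After Step 2, both are in $S_k$.

Let $z$ be track $r_j$, and suppose that it meets a later period $j'$ of the epoch. Then $u\le z_{j'}<v$. Either $I_{j'}$ contains $u$ or $v$, or it lies strictly between them. In both cases the search for $j'$ ends by stage $k$. Case III therefore occurs at most once for each leading track.

We now sum over the epochs, using (12). An iteration inserts into $S_{k+1}$ only if it ends after stage $k+1$, and it then makes at most two such insertions. Let $N'_{k+1}$ be the number of iterations that end at stage $k+1$ and have $r_j>B_k^{1/3}$. We obtain
$$N_{k+1}\ \le\ N'_{k+1}+O\big(n\,\ell_{k+1}B_k^{-1/3}\big)+6\sum_{i>k+1}N_i.\tag{13}$$

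Multiply (13) by $\ell_{k+1}$ and sum over $k=0,\dots,k^*-1$. An iteration counted in $N'_{k+1}$ has $\log r_j>\ell_k/3=\ell_{k+1}/24$, so the first terms contribute at most $24\sum_j\log r_j$. The second terms contribute $O\big(n\sum_k64^k\,2^{-8^k/3}\big)=O(n)$. Since $\ell_1+\dots+\ell_{i-1}\le\ell_i/7$, the third terms contribute at most $6W/7$. Thus
$$W\le24\sum_j\log r_j+O(n)+\tfrac67W,$$
and $W=O\big(n+\sum_j\log r_j\big)$. □
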